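# Off-Belief Learning by Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-belief learning (OBL; Hu et al., 2021) turns a joint policy $\pi_0$ into a softmax policy $\pi_1$ that attributes the past to $\pi_0$ and the future to itself. Its main guarantee says that $\pi_1$ is unique and, up to an error proportional to the temperature $T$, at least as good as $\pi_0$. We give a short proof with no auxiliary lemmas. Uniqueness holds because an iterate of the defining map is constant. Improvement follows from one telescoping sum and the inequality $\log z\le z-1$. The published error term, $t_{max}T/e$ for horizon $t_{max}$, is false once three actions are allowed. Our proof gives the best possible term for $N$ actions, $t_{max}T\,W((N-1)/e)$, where $W$ is the Lambert function. This implies the published bound for every $N$ for which that bound is true.

## 1. Introduction

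Agents that are trained separately can cooperate only if their policies fit together. OBL is designed for this setting, and its theory rests on a guarantee in two parts, Theorems 1 and 2 of Hu et al. (2021). Everyone who starts from $\pi_0$ obtains the same $\pi_1$, and the expected return satisfies
$$J(\pi_1)\ \ge\ J(\pi_0)-t_{max}T/e. \tag{$*$}$$

The original proof of uniqueness is an induction along a topological order of the players' histories. The proof of $(*)$ introduces hybrid policies that switch from $\pi_0$ to $\pi_1$ during the episode, and compares them by a second induction. It uses one lemma to pass between sums over trajectories and sums over histories, and another, argued by calculus, to compare softmax with the maximum. A third induction shows that fixed points of OBL are approximate equilibria.

In this paper, we compute $J(\pi_0)-J(\pi_1)$ directly. We let $\pi_0$ play the whole episode and score each move with the value function of $\pi_1$. The scores telescope. Because $\pi_0$ is really playing, the beliefs that OBL imagines are the true conditional distributions. Each expected score is therefore an average of differences of OBL's own $Q$-values, and these differences are $T$ times log-ratios of the probabilities of $\pi_1$. Rewards, values and beliefs all drop out, and a one-line inequality remains. The same calculation proves the equilibrium theorem.

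The calculation also corrects the constant. Inequality $(*)$ cannot be proved as printed, since it fails in a one-move game with three actions (Section 5). We prove it with $1/e$ replaced by the optimal constant for $N$ actions. This constant is smaller than $1/e$ for $N\le2$ and larger for $N\ge3$. The conclusion that OBL improves on $\pi_0$ up to a term vanishing as $T\to0$ is unaffected.

## 2. Related Work

The operator and the guarantee are due to Hu et al. (2021), whose proof is the only one we know. Our uniqueness argument keeps their observation that each decision depends only on later ones. It drops their ordering of histories and their recursion through the next player's counterfactual value. Their Theorem 4, on grounded policies, is a cancellation in Bayes' rule that does not involve the constant, and we do not revisit it.

The telescoping sum is the one behind the performance difference lemma of Kakade and Langford (2002). Bagnell et al. (2003) use such a sum to analyze policy search by dynamic programming, which optimizes backwards against fixed state distributions and is a close single-agent relative of OBL. Tian et al. (2020) decompose changes in return over information sets, and Sinha et al. (2026) prove improvement for a related backward sweep in Dec-POMDPs. The expected terms of our sum equal the differences between consecutive hybrid returns of Hu et al. The saving comes from evaluating these terms in closed form, with no hybrids or induction.

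The sharp gap $T\,W((N-1)/e)$ between a maximum and a softmax average is also known. Lu et al. (2024, Lemma 14) derive it for bandits by analyzing stationary points over all reward vectors. The same extremal problem arises in logit pricing, where using the choice probabilities as variables is an established device (Li and Huh, 2011). We bound the gap by the tangent-line argument familiar from Gibbs' inequality.

Our contribution is the resulting short proof for OBL, together with the correction of its statement. None of the results above is assumed.

## 3. Background

**Dec-POMDPs.** The setting is that of Hu et al.: a finite, turn-based, partially observable game with a common reward and at most $t_{max}$ moves. We pad shorter episodes with zero-reward moves of a dummy player who sees everything and has one action. The trajectory at time $t$ is $\tau_t=(s_1,a_1,\dots,a_{t-1},s_t)$, and the reward is $r_t=R(s_t,a_t)$.

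We write $x_t$ for the action-observation history (AOH) of the player who moves at $\tau_t$. It is a function of $\tau_t$, and it determines the time, the player and the legal actions. Players remember their own observations and actions. A joint policy $\pi$ draws $a_t$ from $\pi(\cdot|x_t)$, and $J(\pi)=\mathbb E_\pi\sum_t r_t$. Throughout, $N$ bounds the number of legal actions at an AOH.

**Values.** Let $V^\pi(\tau_t)$ be the expected remaining reward when play starts at $\tau_t$ and follows $\pi$. It is zero at time $t_{max}+1$. Averaging over one transition of the environment, put
$$q^\pi(\tau_t,a)=\mathbb E\big[r_t+V^\pi(\tau_{t+1})\,\big|\,\tau_t,\ a_t=a\big],\qquad\text{so that}\qquad V^\pi(\tau_t)=\sum_a\pi(a|x_t)\,q^\pi(\tau_t,a). \tag{1}$$

**Beliefs.** The belief induced by $\pi_0$ is $\mathcal B_{\pi_0}(\tau|x)=P_{\pi_0}(\tau_t=\tau\mid x_t=x)$. If $\pi_0$ never reaches $x$, some convention is needed for OBL to be defined at all. We allow any distribution on the trajectories with AOH $x$, fixed in advance. All results hold for every such choice, so $\pi_0$ need not have full support.

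## 4. Off-Belief Learning

### 4.1. The OBL Operator

Fix $\pi_0$ and $T>0$. For a joint policy $\pi$, define
$$Q^{\pi_0\to\pi}(a|x)=\sum_\tau\mathcal B_{\pi_0}(\tau|x)\,q^\pi(\tau,a), \tag{2}$$
$$\Phi(\pi)(a|x)=\frac{\exp\big(Q^{\pi_0\to\pi}(a|x)/T\big)}{\sum_{a'}\exp\big(Q^{\pi_0\to\pi}(a'|x)/T\big)}. \tag{3}$$
An *OBL policy* for $\pi_0$ is a solution of $\pi_1=\Phi(\pi_1)$. This is the definition in Equations 2 and 3 of Hu et al.

### 4.2. Properties of Off-Belief Learning

**Theorem 1.** *Every $\pi_0$ has exactly one OBL policy $\pi_1$ at each temperature $T>0$. It is reached from any initialization by $t_{max}$ applications of $\Phi$.*

The proof is in Appendix A. In particular, agents who compute $\pi_1$ separately lose nothing by playing together.

Let $w_N\ge0$ be the unique solution of
$$w_N\,e^{w_N+1}=N-1, \tag{4}$$
that is, $w_N=W((N-1)/e)$. The function $we^{w+1}$ increases on $[0,\infty)$. Its value at $1/e$ is $e^{1/e}\in(1,2)$, and its value at $\log N$ is at least $N-1$. Hence $w_2<1/e<w_3$ and $w_N\le\log N$.

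**Theorem 2.** *For every $\pi_0$ and $T>0$, the OBL policy satisfies*
$$J(\pi_1)\ \ge\ J(\pi_0)-t_{max}\,T\,w_N .$$

The proof is in Appendix A. For $N\le2$ this is stronger than $(*)$. Applying the same calculation to a deviating player gives the corrected form of Theorem 3 of Hu et al.

**Theorem 3.** *Suppose that $\pi$ is its own OBL policy. Then no player gains more than $\epsilon=t_{max}Tw_N$ by deviating alone, whether in the whole game, in a subgame, or from one of that player's AOHs onward. In particular, $\pi$ is an $\epsilon$-subgame perfect equilibrium.*

The proof is in Appendix A.

## 5. Tightness in a Toy Environment

A single player chooses among $N\ge 2$ actions in each of $t_{max}$ rounds. The first action pays $c>0$ and the others pay $0$. Consider the policy that plays the softmax of these rewards in every round. Its continuation value does not depend on the current action, so it solves $\pi_1=\Phi(\pi_1)$ for every $\pi_0$. If $\pi_0$ always takes the first action, then
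$$J(\pi_0)-J(\pi_1)=t_{max}\,c\,\frac{N-1}{e^{c/T}+N-1}.$$

**The published constant fails.** Take $N=3$ and $c=T=t_{max}=1$. The loss is $2/(e+2)$, which exceeds $1/e$ because $e>2$. By continuity, $(*)$ also fails for nearby $\pi_0$ with full support. The error is in Lemma 2 of Hu et al. There the denominator of a nonpositive fraction is enlarged to $N$, which bounds the fraction from above where a lower bound is needed.

**The constant $w_N$ is optimal.** Take $c=(1+w_N)T$. By (4), the fraction above equals $w_N/(1+w_N)$, so the loss is exactly $t_{max}Tw_N$. Thus Theorem 2 can hold with equality for every $N$, $T$ and $t_{max}$. Here $\pi_1$ is its own OBL policy and $\pi_0$ is a deviation from it, so Theorem 3 is tight as well. Since $w_N\to\infty$, no constant independent of $N$ can replace it.

## 6. Conclusion and Future Work

When $\pi_0$ plays, OBL's counterfactual beliefs are ordinary conditional distributions, and the change in return is a sum of expected log-ratios of the new policy. This gives a short proof of the OBL guarantee with the optimal constant. Our results concern the exact operator of Section 4.1. It would be useful to have similar bounds for the practical algorithms, which learn their beliefs and bootstrap from resampled states.

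## A. Proofs of Theorems

**Theorem 1 (restated).** *The map $\Phi$ has exactly one fixed point $\pi_1$, and $\Phi^{t_{max}}(\pi)=\pi_1$ for all $\pi$.*

*Proof.* By (1)–(3), the policy $\Phi(\pi)$ at time $t$ depends on $\pi$ only at times after $t$. So if two policies agree on the last $k$ time steps, where $0\le k<t_{max}$, their images agree on the last $k+1$. Hence $\Phi^{t_{max}}$ is a constant map. Call its value $\pi_1$. Then $\Phi(\pi_1)=\Phi(\Phi^{t_{max}}(\pi_1))=\Phi^{t_{max}}(\Phi(\pi_1))=\pi_1$, and any fixed point $\pi$ equals $\Phi^{t_{max}}(\pi)=\pi_1$. ∎

**Theorem 2 (restated).** $J(\pi_0)-J(\pi_1)\le t_{max}Tw_N$.

*Proof.* Put $\delta_t=r_t+V^{\pi_1}(\tau_{t+1})-V^{\pi_1}(\tau_t)$. Then $\sum_t\delta_t=\sum_tr_t-V^{\pi_1}(\tau_1)$. The distribution of $\tau_1$ does not depend on the policy, so
$$J(\pi_0)-J(\pi_1)=\sum_{t=1}^{t_{max}}\mathbb E_{\pi_0}[\delta_t]. \tag{5}$$

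Condition on an event $\{x_t=x,\ a_t=b\}$ of positive probability, and write $p_a=\pi_1(a|x)>0$. Action $b$ has the same probability $\pi_0(b|x)$ after every trajectory with AOH $x$, so $\tau_t$ has conditional distribution $\mathcal B_{\pi_0}(\cdot|x)$. By (1) and (2), and then (3),
$$\mathbb E_{\pi_0}[\delta_t\mid x,b]=Q^{\pi_0\to\pi_1}(b|x)-\sum_ap_a\,Q^{\pi_0\to\pi_1}(a|x)=T\sum_{a\ne b}p_a\log\frac{p_b}{p_a}. \tag{6}$$

Apply $\log z\le z-1$ with $z=e^{-w_N-1}p_b/p_a$. There are at most $N-1$ terms, and $(N-1)e^{-w_N-1}=w_N$ by (4), so
$$\sum_{a\ne b}p_a\log\frac{p_b}{p_a}\ \le\ \sum_{a\ne b}\big(w_Np_a+e^{-w_N-1}p_b\big)\ \le\ w_N(1-p_b)+w_Np_b\ =\ w_N. \tag{7}$$
Thus each term of (5) is at most $Tw_N$. ∎

**Theorem 3 (restated).** *If $\pi_0=\pi_1=\pi$, a unilateral deviation in the whole game, in a subgame, or from an AOH of the deviator gains at most $t_{max}Tw_N$.*

*Proof.* Let $E$ be the event of reaching the given subgame or AOH, and let $u$ be its time. For the whole game, $u=1$ and $E$ is the sure event. As a softmax policy, $\pi$ reaches every feasible trajectory with positive probability.

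Let $\sigma$ differ from $\pi$ only in the moves of one player $i$ at times $t\ge u$. Given $E$, the trajectory $\tau_u$ has the same distribution under both policies. As in (5), the gain from $\sigma$ is therefore $\sum_{t\ge u}\mathbb E_\sigma[\delta_t\mid E]$.

Where another player moves, that player follows $\pi$, so $\mathbb E_\sigma[\delta_t\mid\tau_t]=0$ by (1).

Now let $x$ be an AOH of $i$ that $\sigma$ reaches at time $t\ge u$. Since $x$ records the earlier AOHs and actions of $i$, that player's action probabilities cancel in Bayes' rule, giving $\mathcal B_\sigma(\cdot|x)=\mathcal B_\pi(\cdot|x)$. Also, $x$ determines whether $E$ occurred, because players remember their AOHs and subgames do not split information sets. Hence (6) and (7) give $\mathbb E_\sigma[\delta_t\mid E,x,b]\le Tw_N$ whenever the conditioning event has positive probability. Each of the at most $t_{max}$ terms in the gain is thus at most $Tw_N$. ∎
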